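\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ha}{\hat{\alpha}}

\title{\bf Cross-Validated Discrepancy and the Fourth Root\\ of the VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the expected difference between the cross-validated errors of two regression models fitted to the two halves of a data set. For VC dimension $d$ and halves of size $n$, existing bounds have order $\sqrt{d/n}$ at best. We prove that, on average over well spread sample sizes, the worst-case order is $d^{1/4}/\sqrt n$ once $n$ exceeds a fixed power of $d$. Then we derive a risk estimator for model selection that uses only training errors. Our results assume no convexity and no margin condition.
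\end{abstract}

\section{Complexity and Cross-Validated Error}

To choose among regression models one must know how far their observed errors can be trusted. Since \citet{VC71}, the usual distribution-free answer has been given in terms of the Vapnik-Chervonenkis (VC) dimension, here denoted by $d$. \citet{VLL94} proposed to measure $d$ for classifiers by comparing errors on two halves of a data set at several sample sizes $n_1,\ldots,n_L$, called design points. \citet{MSS11} proved that the resulting estimator concentrates, assuming that the expected discrepancy follows a known curve.

\citet{MC18} carried this program to regression with a cross-validated discrepancy. A model $\alpha_1$ is evaluated on the second half of the data, a model $\alpha_2$ on the first half, and $\Delta$ is the expected absolute difference of the two errors. Their main results are a tail bound for this difference and a bound on $\Delta$ by a multiple of
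\begin{equation}\label{eq:MC}
\Phi_d(n)=\sqrt{\frac dn\log\frac{2en}{d}},
\end{equation}
a curve they then fit across the design points. Their definition of $\Delta$ contains a supremum over $\alpha_1$ and $\alpha_2$. Some restriction on this pair is necessary, since otherwise $\Delta$ is at least the difference between the largest and smallest risks in the class. We use the restriction in their algorithm: each model is fitted to its own half.

The best general bound we know for this quantity is $C\sqrt{d/n}$. It follows from the uniform convergence theory of \citet{Dud78}, \citet{Tal94} and \citet{Hau95}. That theory continues to be refined, see \citet{Bar16}, \citet{Por26} and \citet{AHMW26}, but the worst-case uniform deviation really has order $\sqrt{d/n}$. The bounds of \citet{KR99} for leave-one-out cross-validation also stop at this order. Finer concentration of the risk of a fitted model is known under convexity \citep{Cha14} or curvature conditions \citep{GW17}, and \citet{BM11} treat the empirical excess risk.

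We show that the order $\sqrt{d/n}$ can occur only at exceptional sample sizes. For any class of losses with values in $[0,1]$ and VC (subgraph) dimension $d$, any distribution, and $L$ equally spaced design points in $[N,2N]$,
\begin{equation}\label{eq:intro}
\frac1L\sum_{l=1}^L\Delta(n_l)\le C\left\{\frac{d^{1/4}}{\sqrt N}+\frac1L\sqrt{\frac dN}+\Big(\frac dN\Big)^{2/3}\log^{1/3}\frac{2eN}{d}\right\}.
\end{equation}
For $L=1$ this recovers the classical order. For large $L$ it improves on that order, and hence on \eqref{eq:MC}, by a power of $d$ or of $N/d$. Each of the first two terms is attained. So \eqref{eq:intro} is the exact worst-case order, for every $L$, when $N\ge d^{5/2}\log^2(2eN/d)$. For smaller $N$ we show that a third term of order at least $d/N$ is needed, but we do not determine its exact size.

Our strategy is to treat the sample size like a temperature. The risk of a fitted model is, up to sign, a slope of a random convex function that is close to its mean. Such a slope can fluctuate much only where the mean bends sharply, and a convex function with bounded slopes cannot do that often. This is the standard argument for self-averaging at almost every temperature in spin glasses, see \citet{GG98}. Related identities between widths and risks in Gaussian models appear in \citet{PZ26} and \citet{Zad26}. The obstacle here is that changing $n$ also changes the law of the noise, so each $n$ has its own convex function. We remove it with a comparison between neighboring sample sizes. That comparison adapts the smoothed-maximum method used for Gaussian approximation by \citet{Tal02}, \citet{Cha05} and \citet{CCK13}.

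The paper is organized as follows. In Sec.~\ref{sec:bound} we state and prove the bound, and define a risk estimator that the proof suggests. In Sec.~\ref{sec:cons} we bound the error of that estimator and apply it to model selection. Sec.~\ref{sec:ex} gives the examples that attain the bound, and Sec.~\ref{sec:concl} summarizes what remains open.

\section{Deriving a sharp bound on the discrepancy of fitted models}\label{sec:bound}

We state the bound in Subsec.~\ref{sub:main} and prove it in Subsec.~\ref{sub:proof}. The estimator is in Subsec.~\ref{sub:est}. Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

\subsection{Extension of the Mpoudeu and Clarke bounds to sets of design points}\label{sub:main}

Let $Z_1,Z_2,\ldots$ be independent with distribution $P$, and let $Q(z,\alpha)\in[0,1]$ be the loss of model $\alpha\in\Lambda$ at $z$. Other bounded losses are covered by rescaling. To avoid questions of measurability we take $\Lambda$ countable; continuously parametrized classes reduce to this case. Write
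\[
R(\alpha)=\E Q(Z_1,\alpha),\qquad R_n(\alpha)=\frac1n\sum_{i=1}^nQ(Z_i,\alpha),\qquad R^*=\inf_\alpha R(\alpha).
\]
We allow two meanings of VC dimension at most $d$, where $d\ge1$.
\begin{itemize}
\item[(S)] The subgraphs $\{(z,t):Q(z,\alpha)>t\}$, $\alpha\in\Lambda$, have VC dimension at most $d$.
\item[(V)] For each fixed $t$, the sets $\{z:Q(z,\alpha)>t\}$, $\alpha\in\Lambda$, have VC dimension at most $d$.
\end{itemize}
Condition (V) is the weak VC-major condition of \citet{Bar16}. It is implied by (S), and also by the definition in \citet{Vap98}, which pools all levels $t$.

A \emph{fit} to $n$ observations is a function $\ha_n$ of those observations, and possibly of independent randomness, such that
\[
R_n(\ha_n)\le\inf_\alpha R_n(\alpha)+n^{-1/2}.
\]
This includes empirical risk minimization with any rule for ties. Let $\ha^{1}$ and $\ha^{2}$ be independent fits to $Z_1,\ldots,Z_n$ and to $Z_{n+1},\ldots,Z_{2n}$. Define
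\[
T_n=\frac1n\sum_{i=1}^nQ(Z_{n+i},\ha^{1})-\frac1n\sum_{i=1}^nQ(Z_i,\ha^{2}),
\qquad \Delta(n)=\E|T_n|.
\]
Fix an integer $N\ge d$ and set
\[
\ell=\log\frac{2eN}{d},\qquad \epsilon=\ell\sqrt{\frac dN},\qquad
\kappa=\begin{cases}\epsilon^{1/3}&\text{under (S)},\\ (\ell\epsilon)^{1/7}&\text{under (V)}.\end{cases}
\]
Note that $\kappa\le C$, and that $\kappa\to0$ as $N/d\to\infty$.

\begin{theorem}\label{thm:main}
Assume {\rm(S)} or {\rm(V)}. Let $n_1<\cdots<n_L$ be integers in $[N,2N]$ with $n_{l+1}-n_l\ge N/L$, and put
\[
\Psi=\sqrt{\frac dN}\,\Big(d^{-1/4}+\frac1L+\kappa\Big).
\]
\begin{enumerate}
\item There are numbers $s_1,\ldots,s_L\ge0$, not depending on the fits, such that $L^{-1}\sum_ls_l\le C\Psi$ and, for all $l$ and $x\ge0$,
\[
\Prob\big(|T_{n_l}|>s_l+Cx\Psi\big)\le12e^{-2x^2}.
\]
\item Consequently, $L^{-1}\sum_{l=1}^L\Delta(n_l)\le C\Psi$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} Under (S), part 2 is \eqref{eq:intro}. Under (V), the last term there becomes $(d/N)^{4/7}\ell^{2/7}$. Taking every integer in $[N,2N)$ as a design point shows that $\Delta(n)\le C\sqrt{d/N}(d^{-1/4}+\kappa)$ for $99\%$ of these $n$. Bootstrap sampling is the case in which $P$ is an empirical distribution. A loss discretized into $m$ intervals, with fits computed for that loss, is also covered. The number $m$ does not enter the bound, because a monotone transformation of the loss increases neither dimension.

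\subsection{Comparing neighboring sample sizes}\label{sub:proof}

We use Sauer's lemma, symmetrization, and the Hoeffding and bounded differences inequalities, all of which are in \citet{BLM13}. We also use two further published results.
\begin{itemize}
\item[(F1)] \citep{Hau95} A class of $[0,1]$-valued functions with subgraph dimension at most $D$ can be covered by $e(D+1)(2e/r)^D$ balls of $L_1(\mu)$-radius $r$ centered in the class, for every probability $\mu$ and $0<r\le1$.
\item[(F2)] \citep[Corollary 5.1]{CCK14} Let $\mathcal G$ be a class with $|g|\le1$ and $\E g(Z_1)^2\le\sigma^2\le1$. Suppose its $L_2(\mu)$ covering numbers are at most $(A/r)^v$ for all $\mu$ and $0<r\le1$, where $A\ge e$ and $v\ge1$. Then
\[
\E\sup_{g\in\mathcal G}\Big|\frac1{\sqrt n}\sum_{i=1}^n\big(g(Z_i)-\E g(Z_i)\big)\Big|
\le C\Big\{\sigma\sqrt{v\log(A/\sigma)}+\frac{v\log(A/\sigma)}{\sqrt n}\Big\}.
\]
\end{itemize}
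By (F1), a class of subgraph dimension at most $D$ and the class of its differences both satisfy the covering condition in (F2), with $v=4D$ and an absolute $A$.

Let $G_n(\alpha)=\sqrt n\,(R(\alpha)-R_n(\alpha))$. Apply (F2) to the indicators of $\{Q(\cdot,\alpha)>t\}$ and integrate over $t\in[0,1]$. Under (V) this gives
\begin{equation}\label{eq:unif}
\E\sup_\alpha|G_n(\alpha)|\le C\sqrt d,\qquad n\ge N/2.
\end{equation}
Every fit satisfies
\begin{equation}\label{eq:excess}
0\le R(\ha_n)-R^*\le\frac{2\sup_\alpha|G_n(\alpha)|+1}{\sqrt n}.
\end{equation}
These two inequalities give the classical rate. To go further, define the convex functions
\[
U_n(\lambda)=\sup_\alpha\{G_n(\alpha)-\lambda R(\alpha)\},\qquad u_n(\lambda)=\E U_n(\lambda),\qquad\lambda\ge0.
\]
Changing one observation changes $U_n(\lambda)$ by at most $n^{-1/2}$. So, for either sign,
\begin{equation}\label{eq:conc}
\Prob\big(\pm(U_n(\lambda)-u_n(\lambda))>x\big)\le e^{-2x^2}.
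\end{equation}
The same bound holds for $\sup_\alpha|G_n(\alpha)|$ about its mean.

We show next that $u_n$ varies slowly with $n$. The reason is that adding an observation and renormalizing the sum have effects that cancel to leading order.

\begin{lemma}\label{lem:step}
Let $X_1,X_2,\ldots$ be independent, identically distributed, centered random vectors in $[-1,1]^K$, and let $S_n=X_1+\cdots+X_n$. For $b\in\mathbb R^K$ and $\gamma>0$, let
\[
H(y)=\frac1\gamma\log\sum_{k=1}^Ke^{\gamma(y_k+b_k)}.
\]
If $n\ge1$ and $\E\max_kS_{n,k}\le w\sqrt n$, then
\[
\Big|\E H\Big(\frac{S_{n+1}}{\sqrt{n+1}}\Big)-\E H\Big(\frac{S_n}{\sqrt n}\Big)\Big|
\le\frac{w}{2(n+1)}\big(e^{12\gamma/\sqrt n}-1\big).
\]
\end{lemma}

\begin{proof}
The gradient $p(y)=\nabla H(y)$ is a probability vector, and
\[
q(y,x):=x^{T}\nabla^2H(y)\,x=\gamma\min_{t\in\mathbb R}\sum_kp_k(y)(x_k-t)^2 .
\]
If $\|y-y'\|_\infty\le r$, then $p_k(y')\le e^{2\gamma r}p_k(y)$ for every $k$. Hence $q(y',x)\le e^{2\gamma r}q(y,x)$.

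Put $s_0=(n+1)^{-1/2}$ and $s_1=n^{-1/2}$. For $s\in[s_0,s_1]$ and $\theta,\theta'\in[0,1]$,
\[
\|s(S_{n-1}+\theta X_n+\theta'X_{n+1})-s_1S_{n-1}\|_\infty\le n(s_1-s_0)+2s_1\le3/\sqrt n .
\]
So at all these points $q$ is within a factor $B=e^{6\gamma/\sqrt n}$ of its value at $s_1S_{n-1}$. Let
\[
\bar q=\E q(s_1S_{n-1},X_n)=\E q(s_1S_{n-1},X_{n+1}),\qquad
I=\Big[\frac{\bar q}{2B(n+1)},\ \frac{B\bar q}{2(n+1)}\Big].
\]

First we add an observation. Since $X_{n+1}$ is centered and independent of $S_n$, Taylor's formula gives
\[
\E H(s_0S_{n+1})-\E H(s_0S_n)=s_0^2\int_0^1(1-\theta)\,\E q(s_0S_n+\theta s_0X_{n+1},X_{n+1})\,d\theta\ \in\ I.
\]

Next we change the normalization. Let $\psi(s)=\E H(sS_n)$. By exchangeability, and because $X_n$ is centered and independent of $S_{n-1}$,
\[
\psi'(s)=n\,\E\langle p(sS_n)-p(sS_{n-1}),X_n\rangle
=ns\int_0^1\E q(sS_{n-1}+\theta sX_n,X_n)\,d\theta .
\]
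For $s\in[s_0,s_1]$ this lies between $ns\bar q/B$ and $nsB\bar q$. As $\int_{s_0}^{s_1}ns\,ds=1/(2(n+1))$, we get
\[
\E H(s_1S_n)-\E H(s_0S_n)\in I.
\]

The difference in the statement is therefore at most the length of $I$. Finally,
\[
\sqrt n\,\bar q/B\le\psi'(s_1)=\E\langle p(s_1S_n),S_n\rangle\le w\sqrt n .
\]
So $\bar q\le Bw$, and the length of $I$ is at most $w(B^2-1)/(2(n+1))$.
\end{proof}

For $0<\delta\le1$ define
\[
\eta(\delta)=\begin{cases}\sqrt{\delta\epsilon}+\epsilon&\text{under (S)},\\[2pt]
\displaystyle\inf_{m=1,2,\ldots}\big\{\sqrt{\ell/m}+\sqrt{\delta m\epsilon}+m\epsilon\big\}&\text{under (V)}.\end{cases}
\]
We have
\begin{equation}\label{eq:eta}
\eta(\delta)\le C\delta^2\qquad\text{if }\kappa\le\delta\le1 .
\end{equation}
Under (S) this holds because $\epsilon\le\delta^3$. Under (V), take $m=\lceil\ell\delta^{-4}\rceil$, for which $m\epsilon\le2\delta^3$.

\begin{proposition}\label{prop:stable}
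If $n,n'\in[N/2,3N]$ and $|n-n'|\le2\delta N$, then
\[
\sup_{\lambda\ge0}|u_n(\lambda)-u_{n'}(\lambda)|\le C\sqrt d\,\eta(\delta).
\]
\end{proposition}

\begin{proof}
All sample sizes in this proof lie in $[N/2,3N]$. We approximate the noise $G_n$ by a finite vector and leave the term $\lambda R$ unchanged.

Under (S), put $m=1$ and $\tilde Q=Q$. Under (V), fix $m\ge1$ and put $\tilde Q=\lceil mQ\rceil/m$. In that case $\{\tilde Q>t\}=\{Q>\lfloor mt\rfloor/m\}$, so a shattered set of pairs $(z,t)$ has at most $d$ members for each of the $m$ possible values of $\lfloor mt\rfloor$. In both cases, then, $\tilde Q$ satisfies (V) and has subgraph dimension at most $md$. Let $\tilde G_n$ be the process $G_n$ formed from $\tilde Q$.

Under (V) we must bound the effect of rounding. We have
\[
\tilde Q(z,\alpha)-Q(z,\alpha)=\int_0^1\mathbf 1\{z\in A_{t,\alpha}\}\,dt,
\qquad A_{t,\alpha}=\{z:\lfloor mt\rfloor/m<Q(z,\alpha)\le t\}.
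\]
Condition on the sample, and let $N_{t,\alpha}$ count the observations in $A_{t,\alpha}$. Then $\int_0^1N_{t,\alpha}\,dt\le n/m$. For independent uniform signs $\zeta_i$, let
\[
\xi_t=\sup_\alpha N_{t,\alpha}^{-1/2}\Big|\sum_{i:Z_i\in A_{t,\alpha}}\zeta_i\Big|,
\]
with empty sets contributing zero. By Sauer's lemma at most $(3eN/d)^{2d}$ index sets occur for each $t$. Hoeffding's inequality and a union bound give $\E\xi_t^2\le Cd\ell$. By symmetrization and the Cauchy-Schwarz inequality in $t$,
\begin{equation}\label{eq:round}
\E\sup_\alpha|G_n(\alpha)-\tilde G_n(\alpha)|
\le\frac2{\sqrt m}\,\E\Big(\int_0^1\xi_t^2\,dt\Big)^{1/2}\le C\sqrt{d\ell/m}.
\end{equation}

Now, in either case, apply (F1) with radius $d/N$. We obtain centers $\alpha_1,\ldots,\alpha_K$ and a partition of $\Lambda$ into nonempty cells $\Lambda_k$ such that $\log K\le Cmd\ell$ and
\[
\E|\tilde Q(Z_1,\alpha)-\tilde Q(Z_1,\alpha_k)|\le d/N,\qquad\alpha\in\Lambda_k.
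\]
By (F2) with $\sigma^2=d/N$,
\begin{equation}\label{eq:net}
\E\max_k\sup_{\alpha\in\Lambda_k}|\tilde G_n(\alpha)-\tilde G_n(\alpha_k)|\le\frac{Cmd\ell}{\sqrt N}=C\sqrt d\,m\epsilon.
\end{equation}
Set $X_{i,k}=\E\tilde Q(Z_i,\alpha_k)-\tilde Q(Z_i,\alpha_k)$ and $b_k=-\lambda\inf_{\Lambda_k}R$. Up to the error \eqref{eq:net}, and \eqref{eq:round} under (V), $u_n(\lambda)$ equals $\E\max_k(S_{n,k}/\sqrt n+b_k)$.

Take $\gamma=\beta\sqrt N$ with $0<\beta\le1$. Replacing the maximum by $H$ costs at most $(\log K)/\gamma\le C\sqrt d\,m\epsilon/\beta$. By \eqref{eq:unif} for $\tilde Q$, Lemma~\ref{lem:step} applies with $w=C\sqrt d$. Each step from one sample size to the next therefore costs at most $C\beta\sqrt d/N$, and there are at most $2\delta N$ steps. Apart from \eqref{eq:round}, the total error is at most
\[
C\sqrt d\,(m\epsilon/\beta+\beta\delta).
\]
Choosing $\beta=\min\{1,\sqrt{m\epsilon/\delta}\}$ makes this at most $C\sqrt d\,(\sqrt{\delta m\epsilon}+m\epsilon)$.
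\end{proof}

We can now locate the risk of a fit. Let $\tau(n)=\E\inf_\alpha R_n(\alpha)$ be the expected minimal training error, so that $u_n(\sqrt n)=-\sqrt n\,\tau(n)$. Fix an integer $h$ with $1\le h\le N/2$, put $\delta=h/N$, and define
\begin{equation}\label{eq:rho}
\rho(a)=\frac{\sqrt{a+h}\;\tau(a+h)-\sqrt a\;\tau(a)}{\sqrt{a+h}-\sqrt a},
\qquad
\mathcal E(x)=\frac{1+x+\sqrt d\,\eta(\delta)}{\delta\sqrt N}.
\end{equation}
By \eqref{eq:eta},
\begin{equation}\label{eq:E}
\mathcal E(x)\le C(1+x)\,\delta\sqrt{d/N}\qquad\text{if }\delta\ge d^{-1/4}+\kappa .
\end{equation}

\begin{proposition}\label{prop:sandwich}
Let $a$, $a+h$ and $n$ be integers in $[N/2,3N]$, and let $x\ge0$.
\begin{enumerate}
\item If $a+h\le n\le a+2h$, then $R(\ha_n)\le\rho(a)+C\mathcal E(x)$ with probability at least $1-2e^{-2x^2}$.
\item If $a-h\le n\le a$, then $R(\ha_n)\ge\rho(a)-C\mathcal E(x)$ with probability at least $1-2e^{-2x^2}$.
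\item $|\rho(a)-R^*|\le C\sqrt{d/N}+C\mathcal E(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\lambda=\sqrt a$ and $\lambda'=\sqrt{a+h}$, so that $\lambda'-\lambda\ge c\delta\sqrt N$. If $n$ is within $2h$ of both $a$ and $a+h$, Proposition~\ref{prop:stable} gives
\begin{equation}\label{eq:chord}
\Big|\frac{u_n(\lambda)-u_n(\lambda')}{\lambda'-\lambda}-\rho(a)\Big|\le C\mathcal E(0).
\end{equation}
A fit satisfies $G_n(\ha_n)-\sqrt nR(\ha_n)\ge U_n(\sqrt n)-1$. Hence, for all $s\ge0$,
\begin{equation}\label{eq:subgrad}
U_n(s)\ge U_n(\sqrt n)-1+(\sqrt n-s)R(\ha_n).
\end{equation}

In part 1 we have $\lambda<\lambda'\le\sqrt n$. Taking $s=\lambda$ in \eqref{eq:subgrad} and using the convexity of $U_n$,
\[
R(\ha_n)\le\frac{U_n(\lambda)-U_n(\sqrt n)+1}{\sqrt n-\lambda}\le\frac{U_n(\lambda)-U_n(\lambda')+1}{\lambda'-\lambda}.
\]
In part 2 we have $\sqrt n\le\lambda<\lambda'$. Taking $s=\lambda'$ gives in the same way
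\[
R(\ha_n)\ge\frac{U_n(\sqrt n)-U_n(\lambda')-1}{\lambda'-\sqrt n}\ge\frac{U_n(\lambda)-U_n(\lambda')-1}{\lambda'-\lambda}.
\]
In each case, two applications of \eqref{eq:conc} together with \eqref{eq:chord} give the claim.

For part 3, let $v(s)=u_a(s)+sR^*=\E\sup_\alpha\{G_a(\alpha)-s(R(\alpha)-R^*)\}$. This function is convex, nonincreasing and nonnegative, and $v(0)\le C\sqrt d$ by \eqref{eq:unif}. Therefore
\[
0\le\frac{v(\lambda)-v(\lambda')}{\lambda'-\lambda}\le\frac{v(0)-v(\lambda)}{\lambda}\le C\sqrt{d/N}.
\]
Now use \eqref{eq:chord} with $n=a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each fit is independent of the half on which it is evaluated. By Hoeffding's inequality,
\[
\big|T_n-\big(R(\ha^1)-R(\ha^2)\big)\big|\le2x/\sqrt n\le2x\Psi
\]
with probability at least $1-4e^{-2x^2}$. So it is enough to prove part 1 for $|R(\ha^1)-R(\ha^2)|$, with $8$ in place of $12$.

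Let $\delta_1=d^{-1/4}+1/L+\kappa$. If $\delta_1>1/4$, then $\sqrt{d/N}\le4\Psi$. The claim, with $s_l=C\Psi$, then follows from \eqref{eq:unif}, \eqref{eq:excess} and the concentration of $\sup_\alpha|G_n(\alpha)|$.

Suppose $\delta_1\le1/4$, and take $h=\lceil\delta_1N\rceil$. Since $\delta_1\ge1/N$, we have $\delta_1\le\delta\le2\delta_1\le1/2$. By \eqref{eq:E}, $\mathcal E(x)\le C(1+x)\Psi$. Let $J=\lfloor1/\delta\rfloor$ and $a_j=N+jh$ for $-1\le j\le J+2$. These points lie in $[N/2,3N]$, and the blocks $[a_j,a_{j+1})$, $0\le j\le J$, cover $[N,2N]$. Put
\[
g_j=\rho(a_{j-1})-\rho(a_{j+1}),\qquad0\le j\le J.
\]
For $n$ in block $j$, Proposition~\ref{prop:sandwich} shows that, with probability at least $1-4e^{-2x^2}$,
\begin{equation}\label{eq:block}
\rho(a_{j+1})-C(1+x)\Psi\le R(\ha_n)\le\rho(a_{j-1})+C(1+x)\Psi .
\end{equation}
Apply this to both fits. The required tail bound follows, with $s_l=\max(g_j,0)+C\Psi$ when $n_l$ is in block $j$.

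It remains to average the $s_l$. For $x=1$ the event \eqref{eq:block} has positive probability, so $g_j\ge-C\Psi$. The sum of the $g_j$ telescopes, and part 3 of Proposition~\ref{prop:sandwich} gives
\[
\sum_{j=0}^Jg_j=\rho(a_{-1})+\rho(a_0)-\rho(a_J)-\rho(a_{J+1})\le C\sqrt{d/N}.
\]
Consequently
\[
\sum_{j=0}^J\max(g_j,0)\le C\sqrt{d/N}+C(J+1)\Psi\le C\sqrt{d/N}.
\]
Each block contains at most $1+\delta L\le2\delta L$ design points. Hence
\[
\frac1L\sum_{l=1}^Ls_l\le C\delta\sqrt{d/N}+C\Psi\le C\Psi .
\]
This proves part 1. Part 2 follows by integrating the tail bound.
\end{proof}

\subsection{An Estimator of the Risk}\label{sub:est}

Theorem~\ref{thm:main} limits what can be learned by fitting \eqref{eq:MC} to $\Delta$. Suppose that $\Delta(n_l)=c_0\Phi_d(n_l)$ at each design point, which is the kind of tightness assumed in the consistency proof of \citet{MC18}. Then part 2 forces
\[
c_0\le C(d^{-1/4}+1/L+\kappa).
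\]
So, for fixed $c_0>0$ and sufficiently large $d$, $L$ and $N/d$, no class and no distribution have this property.

Design points are nevertheless useful for model selection. By Proposition~\ref{prop:sandwich}, the risk of a fit is bracketed by slopes of $\sqrt n\,\tau(n)$ against $\sqrt n$, and these slopes can be estimated.

\begin{description}
\item[Algorithm \#1:] {\bf Inputs:} a model class, $n$ observations, and a step $h$.
\item[1] Fit the model to the first $n-h$ observations, and record $\hat\tau_{n-h}=R_{n-h}(\ha_{n-h})$.
\item[2] Fit the model to all $n$ observations, and record $\hat\tau_n=R_n(\ha_n)$.
\item[3] Return
\[
\hat R_n=\frac{\sqrt n\;\hat\tau_n-\sqrt{n-h}\;\hat\tau_{n-h}}{\sqrt n-\sqrt{n-h}} .
\]
\end{description}
This is a discrete form of $\tau(n)+2n\tau'(n)$. In a regular likelihood model with $d$ parameters, $\tau(n)\approx R^*-d/(2n)$, and the formula reduces to the correction of \citet{Aka74}. The next section justifies it without regularity.

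\section{Consistency of the Risk Estimator}\label{sec:cons}

The training error estimates $R(\ha_n)$ to within order $\sqrt{d/n}$, and in the worst case no better. We show that $\hat R_n$ is consistent on this finer scale, on average over $n$. Its use as an upper confidence bound and for model selection requires no averaging.

\begin{theorem}\label{thm:cons}
Assume {\rm(S)} or {\rm(V)}. Let $1\le h\le N/2$, $\delta=h/N$, $n\in[N,2N]$ and $x\ge0$.
\begin{enumerate}
\item With probability at least $1-8e^{-2x^2}$,
\[
R(\ha_n)-C\mathcal E(x)\le\hat R_n\le R(\ha_{n-h})+C\mathcal E(x).
\]
\item Suppose $M$ model classes each satisfy the assumption, and let $\hat\jmath$ index the class with the smallest $\hat R_n$. Write $\ha_{n,j}$ for the fit in class $j$. With probability at least $1-8Me^{-2x^2}$,
\[
R(\ha_{n,\hat\jmath})\le\min_{j\le M}R(\ha_{n-h,j})+C\mathcal E(x).
\]
\item If $\delta\ge d^{-1/4}+\kappa$, then
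\[
\frac1N\sum_{n=N}^{2N-1}\E\big|\hat R_n-R(\ha_n)\big|\le C\delta\sqrt{\frac dN}.
\]
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} For fixed $\delta$ under (S), $\mathcal E(x)$ is at most a multiple of $(1+x)/\sqrt N+(d/N)^{3/4}\sqrt\ell$. When $N\ge d^3\ell^2$, the error in parts 1 and 2 therefore does not depend on the dimension. The additive risk bound of \citet{MC18} has a penalty of order at least $\Phi_d(n)$. Unlike a hold-out bound, part 2 concerns the model refitted to all the data.

\begin{proof}
For $a=n$ and $a=n-h$ we have $|\sqrt a\,\hat\tau_a+U_a(\sqrt a)|\le1$. By \eqref{eq:conc}, with probability at least $1-4e^{-2x^2}$,
\[
|\hat R_n-\rho(n-h)|\le\frac{2+2x}{\sqrt n-\sqrt{n-h}}\le C\mathcal E(x).
\]
Now use Proposition~\ref{prop:sandwich} with $a=n-h$, applying its first part to $\ha_n$ and its second part to $\ha_{n-h}$. This proves part 1. Part 2 follows from a union bound over the classes and the definition of $\hat\jmath$.

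For part 3, write $y_+=\max(y,0)$ and $r_n=\E R(\ha_n)$. Integrating part 1 and using \eqref{eq:E} shows that both $(R(\ha_n)-\hat R_n)_+$ and $(\hat R_n-R(\ha_{n-h}))_+$ have expectation at most $C\delta\sqrt{d/N}$. Since $|y|=y+2(-y)_+$,
\[
\E|\hat R_n-R(\ha_n)|\le r_{n-h}-r_n+C\delta\sqrt{d/N}.
\]
By \eqref{eq:unif} and \eqref{eq:excess}, all the $r_n$ involved lie in $[R^*,R^*+C\sqrt{d/N}]$. So the telescoping sum $\sum_{n=N}^{2N-1}(r_{n-h}-r_n)$ is at most $Ch\sqrt{d/N}$. Dividing by $N$ completes the proof.
\end{proof}

\section{Examples Attaining the Bound}\label{sec:ex}

Abrupt transitions in learning curves are well known, see \citet{HKST96}. Our first example keeps the fit near a small transition at every sample size. The second places a larger transition at each design point. Both are least squares regression problems if we take the response to be $0$ and the regression functions to be $\sqrt{Q(\cdot,\alpha)}$.

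\begin{theorem}\label{thm:lower}
Let $N\ge d\ge1$ and let $n_1,\ldots,n_L$ be integers in $[N,2N]$. Each of the following holds for some distribution and some class with at most $2^d$ members, which therefore satisfies {\rm(S)}.
\begin{enumerate}
\item For every exact empirical risk minimizer and every $n\in[N,2N]$, $\Delta(n)\ge c\,d^{1/4}/\sqrt N$.
\item For every exact empirical risk minimizer and every $l$, $\Delta(n_l)\ge cL^{-1}\sqrt{d/N}$.
\item For some exact empirical risk minimizer and every $n\in[N,2N]$, $\Delta(n)\ge c\,d/N$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} Parts 1 and 2 match part 2 of Theorem~\ref{thm:main} whenever $\kappa\le d^{-1/4}+1/L$. This holds for every $L$ if $N\ge d^{5/2}\ell^2$ under (S), or if $N\ge d^{9/2}\ell^4$ under (V). The case $L=1$ shows that the averaging in Theorem~\ref{thm:main} cannot be dropped.

\begin{proof}
A class consisting of one fair Bernoulli loss has $\Delta(n)\ge c/\sqrt n$. So in parts 1 and 2 we may assume that $d$ exceeds a large absolute constant. In part 2 we may also assume $L\le d^{1/4}$, since otherwise part 1 applies. Because
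\[
\Delta(n)\ge\E|R(\ha^1)-R(\ha^2)|-n^{-1/2},
\]
it then suffices to prove the two bounds for $\E|R(\ha^1)-R(\ha^2)|$.

Put $p=\lfloor d/2\rfloor$ and $r=\sqrt{d/N}$. Let $Z=(I,Y,\zeta)$ have independent coordinates, uniform on $\{1,\ldots,p\}$, $[-1,1]$ and $\{-1,1\}$ respectively. For $\omega\in\{-1,1\}^p$ and $k\in\{0,\ldots,K\}$, let
\[
Q(Z,(\omega,k))=\frac16\Big\{2+b_k-\frac kK\,\omega_IY-\theta(-1)^k\zeta\Big\}.
\]
We will choose $K\le\lceil d^{1/4}\rceil$, $b_k\in[0,1]$ and $\theta\in\{0,1\}$. Then $Q\in[0,1]$, the class has at most $2^d$ members, and the risk is $(2+b_k)/6$. After optimizing over $\omega$, an empirical risk minimizer chooses $\hat k$ to maximize
\begin{equation}\label{eq:obj}
\frac kKA_n-b_k+\theta(-1)^k\bar\zeta_n,
\qquad A_n=\frac1n\sum_{i=1}^p\Big|\sum_{j\le n:\,I_j=i}Y_j\Big|,\qquad\bar\zeta_n=\frac1n\sum_{j=1}^n\zeta_j .
\end{equation}

Each inner sum in $A_n$ has second moment $v=n/(3p)\ge2/3$ and fourth moment at most $3v^2+3v/5\le4v^2$. By H\"older's inequality its mean absolute value lies between $\sqrt v/2$ and $\sqrt v$. Hence $0.11r\le\E A_n\le0.41r$ for $n\in[N,2N]$. One observation changes $A_n$ by at most $2/n$, so $\mathrm{Var}(A_n)\le1/n\le r^2/d$. For large $d$, Chebyshev's inequality gives
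\begin{equation}\label{eq:An}
\Prob(r/10\le A_n\le r/2)\ge3/4 .
\end{equation}

For part 1, take $\theta=1$, $K=\lceil d^{1/4}\rceil\ge20$ and $b_k=rk^2/(2K^2)$. Up to a term free of $k$, \eqref{eq:obj} equals
\[
-\frac r{2K^2}(k-k^*)^2+(-1)^k\bar\zeta_n,\qquad k^*=KA_n/r .
\]
On the event in \eqref{eq:An}, $k^*\in[K/10,K/2]$. The best index of each parity is then within $1$ of $k^*$, so $\hat k\ge K/20$. The quadratic penalty at each of these two indices is at most $r/(2K^2)\le1/(2\sqrt N)$. Thus $\hat k$ is even if $\bar\zeta_n>1/(4\sqrt N)$, and odd if $\bar\zeta_n<-1/(4\sqrt N)$.

By symmetry and the Paley-Zygmund inequality for $\bar\zeta_n^2$, each of these two events has probability at least $1/8$. They are independent of $A_n$. So, with probability at least $(3/32)^2$, the two halves choose different indices, both at least $K/20$. The two risks then differ by at least
\[
\frac16\cdot\frac r{2K^2}\cdot\frac K{10}\ge\frac{c\,d^{1/4}}{\sqrt N}.
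\]

For part 2, take $\theta=0$ and $K=L$. Let $\mu_1\le\cdots\le\mu_L$ be medians of $A_{n_1},\ldots,A_{n_L}$, arranged in increasing order. By \eqref{eq:An} they lie in $[r/10,r/2]$. Put $b_k=(\mu_1+\cdots+\mu_k)/L$, so that \eqref{eq:obj} becomes $L^{-1}\sum_{j\le k}(A_n-\mu_j)$. Let $\mu_j$ be the median belonging to $n_l$. Then $\hat k\ge j$ if $A_{n_l}>\mu_j$, and $\hat k\le j-1$ if $A_{n_l}<\mu_j$. Since $A_{n_l}$ has no atoms, each case has probability $1/2$. With probability $1/2$ the two halves fall in different cases, and their risks then differ by at least $\mu_j/(6L)\ge r/(60L)$.

For part 3, let $Z$ take each value $1,\ldots,d$ with probability $1/(2N)$, and the value $0$ otherwise. Let $Q(z,\alpha)=\mathbf 1\{z\in\alpha\}$ for $\alpha\subseteq\{1,\ldots,d\}$. The fit tosses a fair coin and returns either the empty set or the set of unobserved values. Both have training error zero. With probability $1/4$, the first fit takes the unobserved values and the second takes the empty set. Given these tosses, $T_n$ is nonnegative and has mean
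\[
\frac d{2N}\Big(1-\frac1{2N}\Big)^n\ge\frac d{8N}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

In Sec.~\ref{sec:bound} we bounded the cross-validated discrepancy of two fitted models, on average over design points. In Sec.~\ref{sec:ex} we showed that the bound is attained. For subgraph dimension $d$ and $N\ge d^{5/2}\ell^2$, the worst-case average over $L$ well spread design points has order
\[
\frac{d^{1/4}+\sqrt d/L}{\sqrt N}.
\]
Uniform convergence thus gives the right order at a single prescribed sample size, but it is too large by a factor $d^{1/4}$ at most sample sizes. In Sec.~\ref{sec:cons} the same argument gave a risk estimator and a model selection rule that need two training errors per model. These estimate the risk directly and do not estimate $d$.

The main open question is the size of the last term in \eqref{eq:intro}. We have placed it between $d/N$ and $(d/N)^{2/3}\ell^{1/3}$. The upper value comes from smoothing the maximum in Proposition~\ref{prop:stable}, and a sharper form of that proposition would enlarge the range of $N$ on which Theorem~\ref{thm:main} is exact.

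\end{document}
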